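# Clustering with Same-Cluster Queries under Arbitrary Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Ashtiani, Kushagra and Ben-David showed that a few questions to a domain expert can make an NP-hard clustering problem tractable. Worst-case results of this kind have relied on a margin or on the triangle inequality. We show that neither is needed to nearly match the expert's cost.

Consider any objective in which each of $k$ clusters is fitted by a model with $p$ parameters under a nonnegative convex loss. We give a randomized polynomial-time algorithm that asks for the clusters of $\tilde O(kp/\epsilon)$ points, each at the price of at most $k$ same-cluster queries. Its output costs at most $1+\epsilon$ times the expert's clustering, plus an additive error on which the bounds depend only logarithmically. The data and the expert's clustering are arbitrary. The result covers mixed linear regression and projective clustering, which without queries are NP-hard to approximate within any factor. We also prove that the number of queried points is essentially optimal unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, already for two clusters.

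## 1 Introduction

Many clustering tasks ask for groups that are each explained by a simple model. In $k$-means the model is a point. It may equally be a subspace, a regression function or a probability distribution. Fitting one such model to one group is usually easy. The difficulty lies in deciding which points go together.

Consider a hospital that wants to divide its patients into groups, each with its own linear rule relating test results to drug response. Two patients in the same group need not resemble each other. With just two groups, it is NP-hard to decide whether a perfect fit exists [YCS14]. A physician, however, may be able to say whether two given patients are of the same type.

Ashtiani, Kushagra and Ben-David [AKB16] formalized such help as semi-supervised active clustering (SSAC), and asked whether it can remove computational hardness. They showed that it can for $k$-means with a margin. Ailon et al. [ABJK18] dropped the margin and obtained a $(1+\epsilon)$-approximation. Both arguments use the fact that a small sample from a cluster yields a center that is good for the whole cluster. That fact fails for the hospital. A regression function fitted to a sample can be arbitrarily bad on one unsampled patient, whose loss then dominates the objective.

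In this work we ask whether the power of queries is special to distance-based clustering. We show that it is not. Convexity of the one-cluster problem is enough.

### 1.1 Contributions

Our main result is a single algorithm for all convex losses (Theorems 5 and 6, Corollary 7). Let $D=kp$ be the total number of parameters. The algorithm asks for the clusters of $\tilde O(D/\epsilon)$ points and returns a clustering of cost at most
$$(1+\epsilon)\cdot\mathrm{cost}(\text{expert's clustering})+\xi .$$
Its running time is polynomial in the number of points, $D$, $1/\epsilon$ and $\log(1/\xi)$. We assume no margin, smoothness, strong convexity, balance or generative model. The expert does not have to be optimal.

As consequences (Corollary 8), we obtain query-aided approximation schemes for mixed regression, Kullback–Leibler clustering and projective clustering. For projective clustering, the number of queries depends only polylogarithmically on the ambient dimension. The theorem also applies outside clustering. For example, a depth-two ReLU network can be trained nearly optimally from a few activation patterns of an optimal network.

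We complement the algorithm with a lower bound (Theorem 9). For every constant $c>0$, no polynomial-time algorithm succeeds with $(D/\epsilon)^{1-c}$ queries unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. This holds for least-squares regression with two clusters and an exactly optimal expert. Thus $D/\epsilon$ is, up to lower-order factors, the number of expert labels that tractability requires. In particular, approximation cannot be replaced by exact optimization.

### 1.2 Related Work

The closest results are the approximation schemes of Ailon et al. [ABJK18] and of Gamlath, Huang and Svensson [GHS18]. The first treats Euclidean $k$-means with $\mathrm{poly}(k/\epsilon)$ queries, independently of the number of points. The second also treats finite metrics and other fixed powers of the distance, and it labels most points correctly. Both depend on the triangle inequality. Bressan et al. [BCLP20, BCLP21] recover non-spherical clusters exactly. They assume a margin, and their query bounds are exponential in the dimension.

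Supervision for subspace clustering and mixture models has been studied experimentally and under generative assumptions [LB17, RNSS16]. We know of no earlier worst-case approximation guarantee from few queries for these problems.

Without queries, it is NP-hard to decide whether $k$ lines cover a planar point set [MT82]. Hence projective clustering has no finite approximation ratio unless P = NP. The approximation scheme of [DRVW06] takes time exponential in $k$. For Kullback–Leibler clustering, [CM08] gives a logarithmic approximation. Ding et al. [DCWY24] study general smooth and strongly convex losses. They bound the optimality gap within a factor $O(\kappa^2\log k)$, where $\kappa$ is the condition number.

Our algorithm borrows several known tools. Sampling points in proportion to their current loss comes from $k$-means++ [AV07]. Exponential weights over a convex body come from online learning [Cov91, KV02, HAK07], and Ito et al. [IHSY20] use log-concavity of the weights to obtain small-loss regret bounds. Our correction term is a control variate, as in [JZ13]. The new ingredient is Lemma 4, which shows that the error of this control variate is always paid for by extra progress. The lower bound is in the spirit of Ko's theorem on p-selective sets [Ko83], and it uses sparse minimax strategies [LY94].

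## 2 Problem Formulation

### 2.1 Model-based clustering

Let $\mathcal X$ be a collection of $n$ data points, with repetitions allowed.

**Definition 1 (Convex clustering model).** A convex clustering model consists of a convex body $\Theta\subset\mathbb R^p$ and a continuous convex loss $\ell_x:\Theta\to[0,R]$ for each $x\in\mathcal X$, where $R\ge1$. The cost of a clustering $\mathcal C=\{C_1,\dots,C_k\}$ is
$$\mathrm{cost}(\mathcal C)=\sum_{i=1}^k\ \min_{\theta\in\Theta}\sum_{x\in C_i}\ell_x(\theta).$$

An expert holds a fixed clustering $\mathcal C^*=\{C_1^*,\dots,C_k^*\}$. Following [AKB16], a *same-cluster query* reveals whether two points share a cluster of $\mathcal C^*$. A *cluster-assignment query* reveals the index of a point's cluster. It can be simulated with at most $k$ same-cluster queries (Appendix A).

### 2.2 Convex majorants

Our proofs use only one feature of a label: it replaces a nonconvex loss by a convex upper bound.

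**Definition 2 (Majorant instance).** A majorant instance consists of a convex body $K\subset\mathbb R^D$ and continuous functions $g_x,f_x:K\to[0,R]$ for $x\in\mathcal X$, where $f_x$ is convex and $f_x\ge g_x$. An algorithm may evaluate every $g_x$ freely. It may evaluate $f_x$ only after it has queried $x$. We write $G=\sum_xg_x$ and $F=\sum_xf_x$.

A clustering problem gives a majorant instance with $K=\Theta^k$ and $D=kp$. For $\theta=(\theta^1,\dots,\theta^k)$, put
$$g_x(\theta)=\min_i\ell_x(\theta^i),\qquad f_x(\theta)=\ell_x(\theta^i)\ \text{ for }x\in C_i^*. \tag{1}$$
Then $\min_KF=\mathrm{cost}(\mathcal C^*)$. Assigning every point to its best model in $\theta$ gives a clustering of cost at most $G(\theta)$.

### 2.3 The algorithmic setup

Given $\epsilon,\xi\in(0,1)$, the goal is to find $\theta\in K$ with $G(\theta)\le(1+\epsilon)\min_KF+\xi$. Exhaustive search would achieve this with no queries, so the queries serve only to save time.

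The body $K$ is given by a membership test and by two concentric balls, one inside it and one containing it. The ratio of their radii is $\Gamma$. As is customary for algorithms on convex bodies, running time counts operations on real numbers, membership tests and function evaluations. The notation $\tilde O$ hides factors polylogarithmic in $n,D,R,1/\epsilon$ and $1/\xi$.

## 3 An Efficient SSAC Algorithm for Convex Losses

The algorithm maintains a log-concave distribution over $K$ and makes one query per round. Each round has two phases.

The first phase draws candidate solutions and pulls them towards their mean. We call the results *test points*. Pulling them in keeps them out of the rare regions where some hidden function $f_x$ is enormous. The algorithm then fits an affine function $b_x$ to each visible loss $g_x$ on the test points.

The second phase queries a point chosen in proportion to its visible loss. It then lowers the weight of solutions on which the revealed function is large. The functions $b_x$ reduce the variance of this update. Because they are affine, subtracting them preserves log-concavity.

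Let $\beta$ be a sufficiently large absolute constant, and set
$$L=\ln\frac{4nR}{\xi},\qquad J=\ln\frac{4nDL}{\epsilon},\qquad \Lambda=\beta J^{3/2},\qquad \tau=\frac1{16\Lambda},$$
$$\eta=\frac{\tau^2}{1800},\qquad T=\Big\lceil\frac{30DL}{\eta\epsilon}\Big\rceil,\qquad N=\Big\lceil\frac{\beta DT}{\tau^2}\Big\rceil .$$

> **Algorithm 1.**
>
> Add $\xi/(4n)$ to every $g_x$ and $f_x$. Set $H_1=0$. For $t=1,\dots,T$:
>
> **Phase 1**
> 1. Draw $\theta_1,\dots,\theta_N$ independently from the density $\pi_t\propto e^{-H_t}$ on $K$. Let $\bar\theta$ be their mean.
> 2. Form the test points $z_s=\bar\theta+(\theta_s-\bar\theta)/\Lambda$. Write $\mathrm{avg}\,\phi=\frac1N\sum_s\phi(z_s)$.
> 3. For each $x$, set $c_x=\mathrm{avg}\,g_x$. Find an affine $b_x$ that minimizes $\mathrm{avg}\,|b_x-g_x|$ within a factor of 2.
> 4. Set $Z=\sum_xc_x$ and $b=\sum_xb_x$.
>
> **Phase 2**
>
> 5. Draw $x$ with probability $c_x/Z$ and query it.
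> 6. Set $H_{t+1}=H_t+h_x$, where $\displaystyle h_x=\eta\Big(\frac{f_x-b_x}{c_x}+\frac bZ\Big)$.
>
> **Output** the test point with the smallest value of $G$ over all rounds.

In the proofs, $g_x,f_x,G$ and $F$ denote the shifted functions, so $c_x\ge\xi/(4n)$. Every $h_x$ is convex, and hence every $\pi_t$ is log-concave. Averaging over the choice of $x$ in step 5 gives
$$\mathbb E_x\,h_x=\eta F/Z. \tag{2}$$

Fix a round. Write $\pi=\pi_t$, and let $\mu$ be the mean of $\pi$. For an affine function $A$, let $\|A\|$ be its standard deviation under $\pi$. Note that $\mathrm{avg}\,A=A(\bar\theta)$.

The following objects appear only in the analysis. Since $\mu$ is interior to $K$, there is an affine $a_x\le f_x$ with $a_x(\mu)=f_x(\mu)$. The remainder $\kappa_x=f_x-a_x$ is convex, nonnegative and zero at $\mu$. Let $q_x\ge0$ be an upper quartile of $\kappa_x$, so that
$$\pi(\kappa_x\le q_x)\ge\tfrac34,\qquad \pi(\kappa_x\ge q_x)\ge\tfrac14 .$$
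Call the round *good* if its first phase satisfies three conditions:

- **(a)** $\tau\|A\|\le\mathrm{avg}\,|A|$ for every affine $A$.
- **(b)** $|A(\bar\theta)-A(\mu)|\le\frac{\tau}{20}\|A\|$ for every affine $A$.
- **(c)** $\kappa_x(z_s)\le q_x/8$ for all $x$ and $s$.

**Lemma 3.** *Conditioned on the earlier rounds, a round is good with probability at least $1-\frac1{10T}$.*

*Proof.* The conditions are affine invariant, so we may assume that $\pi$ has mean zero and identity covariance. Then $\|A\|$ is the Euclidean norm of the gradient of $A$. We use Facts 11 and 12 from Appendix D, and exclude three events of probability at most $\frac1{30T}$ each.

(a) One-dimensional marginals of $\pi$ have density at most 1. So every slab $\{|A|<\|A\|/4\}$ has mass at most $1/2$. Slabs have VC dimension $O(D)$, and $N\ge\beta DT$. By uniform convergence, except with probability $\frac1{30T}$, each such slab contains at most $3N/4$ of the $\theta_s$. Hence $\frac1N\sum_s|A(\theta_s)|\ge\|A\|/16$ for all affine $A$ simultaneously. Apply this to $\theta\mapsto A(\bar\theta+(\theta-\bar\theta)/\Lambda)$, whose standard deviation is $\|A\|/\Lambda$.

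(b) We have $\mathbb E|\bar\theta|^2=D/N$. By Markov's inequality, $|\bar\theta|\le\tau/20$ except with probability $400/(\beta T)\le\frac1{30T}$.

(c) The set $W_x=\{\theta\in K:\kappa_x(\theta)\le q_x\}$ is compact and convex, and has mass at least $3/4$. It contains the ball of radius $1/10$ about the origin. Otherwise, by separation, it would miss a halfspace $\{\langle u,\theta\rangle\ge1/10\}$ with $|u|=1$. Such a halfspace has mass at least $1/e-1/10>1/4$.

Let $r=\psi\ln(30nNT)$, where $\psi=O(\sqrt{\ln(D+1)})$ is as in Fact 12. Except with probability $\frac1{30T}$, every $\theta_s$ is within distance $r$ of every $W_x$. In that case $\theta_s\in(1+10r)W_x$. Together with $|\bar\theta|\le\tau/20$, this gives
$$z_s=\Big(1-\frac1\Lambda\Big)\bar\theta+\frac{\theta_s}\Lambda\ \in\ \Big(\frac\tau2+\frac{1+10r}{\Lambda}\Big)W_x .$$
Since $\ln(30nNT)=O(J+\ln\beta)$, we have $r=O(J^{3/2}\ln\beta)$. For large $\beta$ the factor in front of $W_x$ is therefore at most $1/8$. Finally, $\kappa_x$ is convex and $\kappa_x(0)=0$, so $\kappa_x\le q_x/8$ on $\frac18W_x$. ∎

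We measure progress by the functional $\Psi(h)=-\ln\mathbb E_\pi e^{-h}$. It is monotone in $h$, and it is concave by Hölder's inequality. Let $G_{\min}=\min_sG(z_s)$. Note that $G_{\min}\le\mathrm{avg}\,G=Z$.

The next lemma rests on a dichotomy. If $f_x$ is nearly affine and close to $g_x$ on the test points, then $b_x$ predicts it well, and $f_x-b_x$ varies little. Otherwise $f_x$ exceeds $g_x$ noticeably, and the excess pays for the variation.

**Lemma 4.** *In a good round,*
$$\mathbb E_x\Psi(h_x)\ \ge\ \frac\eta Z\Big(Z-\frac{Z-G_{\min}}{10}\Big).$$

*Proof.* Let $A_x=a_x+q_x/8$ and $w_x=\mathrm{avg}\,A_x$. By (c), $A_x\ge f_x\ge g_x>0$ at all test points. Thus $\mathrm{avg}\,|A_x-g_x|=w_x-c_x$. Define
$$\Delta_x=\min\{w_x-c_x,\ c_x\},\qquad\lambda_x=\frac{c_x+\Delta_x}{w_x}\in(0,1],\qquad U_x=\lambda_xA_x-b_x,$$
and let $\Delta=\sum_x\Delta_x$. Then $0\le\Delta\le Z$.

*Step 1: the affine parts have small variance.* Comparing $b_x$ with the affine functions $A_x$ and $0$ gives $\mathrm{avg}\,|b_x-g_x|\le2\Delta_x$.

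We also have $\mathrm{avg}\,|\lambda_xA_x-g_x|\le3\Delta_x$. Indeed, if $\lambda_x=1$, the left side equals $\Delta_x$. If $\lambda_x<1$, it is at most $\lambda_xw_x+c_x=3c_x=3\Delta_x$.

Applying (a) to $U_x$ and to $b-G_{\min}$ now yields
$$\tau\|U_x\|\le5\Delta_x,\qquad \tau\|b\|\le\mathrm{avg}\,|b-G|+\mathrm{avg}\,(G-G_{\min})\le2\Delta+Z-G_{\min}. \tag{3}$$
So each of $3\eta U_x/c_x$ and $3\eta b/Z$ has standard deviation at most $15\eta/\tau=\tau/120$. For any affine $A$ with $\|A\|\le\tau/120$, Fact 11 and (b) give
$$\Psi(A)\ge A(\mu)-6\|A\|^2\ge A(\bar\theta)-\frac\tau{10}\|A\|. \tag{4}$$

*Step 2: the convex remainder pays for the offset $q_x/8$.* Put $\phi_x=3\eta\lambda_x\kappa_x/c_x$ and $y_x=3\eta\lambda_xq_x/c_x$. Since $a_x(\mu)\ge0$, conditions (b) and (a) give
$$q_x/8\le A_x(\mu)\le w_x+\tfrac\tau{20}\|A_x\|\le2w_x .$$
As $\lambda_xw_x\le2c_x$, it follows that $y_x\le96\eta\le1$. The function $\phi_x$ is nonnegative, and it is at least $y_x$ with probability at least $1/4$. Therefore
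$$\mathbb E_\pi e^{-\phi_x}\le1-\tfrac14(1-e^{-y_x})\le1-y_x/8\le e^{-y_x/8}.$$
Equivalently,
$$\Psi(\phi_x-y_x/8)\ge0. \tag{5}$$

*Step 3: combining the parts.* Since $f_x\ge0$, we have $f_x\ge\lambda_xf_x=\lambda_xA_x+\lambda_x(\kappa_x-q_x/8)$ on $K$. Hence
$$h_x\ \ge\ \frac13\Big[\frac{3\eta U_x}{c_x}+\frac{3\eta b}{Z}+\Big(\phi_x-\frac{y_x}8\Big)\Big].$$
Monotonicity and concavity of $\Psi$, with (4) and (5), give
$$\Psi(h_x)\ge\frac\eta{c_x}\Big(U_x(\bar\theta)-\frac\tau{10}\|U_x\|\Big)+\frac\eta Z\Big(b(\bar\theta)-\frac\tau{10}\|b\|\Big).$$
Average this with weights $c_x/Z$. Use (3) and the identity $\sum_xU_x(\bar\theta)+b(\bar\theta)=\sum_x\lambda_xw_x=Z+\Delta$. The result is
$$\mathbb E_x\Psi(h_x)\ge\frac\eta Z\Big(Z+\Delta-\frac{7\Delta+Z-G_{\min}}{10}\Big).$$
Since $\Delta\ge0$, the lemma follows. ∎

**Theorem 5.** *For every majorant instance, with probability at least $4/5$, Algorithm 1 outputs $\theta$ with $G(\theta)\le(1+\epsilon)\min_KF+\xi$. Here $G$ and $F$ are the original, unshifted functions.*

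*Proof.* Let $\theta^*$ minimize $F$, and let $F^*$ be the unshifted minimum. Let $Q$ be the uniform distribution on $(1-e^{-L})\theta^*+e^{-L}K$. By convexity, the shifted function satisfies
$$V:=\mathbb E_QF\le F^*+\xi/4+e^{-L}nR=F^*+\xi/2 .$$
It therefore suffices that some round has $G_{\min}\le(1+\epsilon)V$.

Let $\Phi_t=\mathrm{KL}(Q\,\|\,\pi_t)\ge0$. Since $\pi_1$ is uniform, $\Phi_1=DL$. The update is $\pi_{t+1}=\pi_t\,e^{-h_x+\Psi(h_x)}$, so
$$\Phi_t-\Phi_{t+1}=\Psi(h_x)-\mathbb E_Qh_x .$$
Call a round *unsuccessful* if it is good and $G_{\min}>(1+\epsilon)V$. This is determined before its second phase. In such a round $Z\ge G_{\min}>(1+\epsilon)V$, so Lemma 4 and (2) give
$$\mathbb E_x[\Phi_t-\Phi_{t+1}]\ge\frac\eta Z\Big(Z-V-\frac{Z-G_{\min}}{10}\Big)\ge\frac{9\eta}{10}\Big(1-\frac VZ\Big)\ge\frac{\eta\epsilon}3 .$$

Let $\mathcal E_t$ be the event that the first $t$ rounds are all unsuccessful. For $1\le t\le T$,
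$$\mathbb E[\Phi_{t+1}\mathbf 1_{\mathcal E_t}]\le\mathbb E[\Phi_t\mathbf 1_{\mathcal E_{t-1}}]-\frac{\eta\epsilon}3\Pr[\mathcal E_T].$$
Summing over $t$ gives $\Pr[\mathcal E_T]\le3DL/(\eta\epsilon T)\le1/10$. By Lemma 3, all rounds are good except with probability $1/10$. Outside these two failure events, some round has $G_{\min}\le(1+\epsilon)V$. ∎

**Theorem 6.** *Algorithm 1 has an implementation that meets the guarantee of Theorem 5 with probability at least $3/4$, and*

- *makes $O\big(\frac D\epsilon\,L\,J^3\big)=\tilde O(D/\epsilon)$ queries;*
- *runs in time polynomial in $n$, $D$, $1/\epsilon$, $\log(R/\xi)$ and $\log\Gamma$.*

*Proof.* The number of queries is $T$. Step 3 is a least-absolute-deviations regression. The least-squares fit solves it within a factor $\sqrt N$, and from there the ellipsoid method reaches a factor of 2 in polynomial time.

For step 1 we use the sampler of Fact 13 with total variation error $1/(20NT)$. The run then coincides with an exact run except with probability $1/20$. The sampler's time depends on the logarithm of $\omega_t=\mathrm{osc}\,H_t$, where $\mathrm{osc}$ denotes maximum minus minimum over $K$. It remains to bound $\omega_t$.

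Let $A$ be a nonconstant affine function, with maximizer $\theta^+$ and minimizer $\theta^-$ in $K$. On one of the two sets $\frac34\theta^\pm+\frac14K$, we have $|A-A(\mu)|\ge\frac14\mathrm{osc}\,A$ throughout. That set has mass at least $4^{-D}e^{-\omega_t}$. The tail bound of Fact 11 thus gives
$$\mathrm{osc}\,A\le4(1+2D+\omega_t)\|A\| .$$
In a good round, $\tau\|b_x\|\le\mathrm{avg}\,|b_x|\le3c_x$, and so $\tau\|b\|\le3Z$. Also $\mathrm{osc}(f_x/c_x)\le e^L$. Since $24\eta/\tau\le1$, we get
$$\omega_{t+1}\le2\omega_t+1+2D+e^L .$$
Hence $\log(2+\omega_t)=O(T)$ as long as all rounds are good. We stop the algorithm if it exceeds the resulting polynomial time bound. This can happen only in a failure event that has already been counted. ∎

Since $G$ can be evaluated, we may repeat the algorithm and keep the best output. With (1) and Appendix A, this gives our main conclusion.

**Corollary 7.** *Consider any convex clustering model and any expert clustering $\mathcal C^*$. A polynomial-time algorithm finds, with probability at least $1-\delta$, a $k$-clustering of cost at most $(1+\epsilon)\,\mathrm{cost}(\mathcal C^*)+\xi$. It uses $\tilde O(\frac{kp}\epsilon\log\frac2\delta)$ cluster-assignment queries, or $k$ times as many same-cluster queries.*

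The following special cases are verified in Appendix B.

**Corollary 8.** *Each of the following can be done in polynomial time with probability at least $3/4$.*

1. ***Mixed regression.** With $d$ features, bounded coefficients and any nonnegative convex loss, cost $(1+\epsilon)\,\mathrm{cost}(\mathcal C^*)+\xi$ is reached with $\tilde O(kd/\epsilon)$ cluster-assignment queries.*
2. ***Kullback–Leibler clustering.** The same holds for arbitrary distributions on $d$ symbols, with loss $\mathrm{KL}(x\,\|\,\nu)$ and unrestricted centers $\nu$.*
3. ***Projective clustering.** Let the data be integer points of norm at most $R_0$ in $\mathbb R^d$. Fit each cluster by an affine subspace of dimension $j$, where $1\le j<d$, under squared distance. Then cost $(1+\epsilon)\,\mathrm{cost}(\mathcal C^*)$, with no additive error, is reached with*
$$\frac{kj}{\epsilon}\cdot\min\Big\{d,\frac{kj}\epsilon\Big\}^2\cdot\mathrm{polylog}\frac{ndR_0}\epsilon$$
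*cluster-assignment queries.*
4. ***ReLU networks.** Consider depth-two networks with $d$ inputs, $k$ hidden units, bounded weights and fixed output signs. Suppose a query reveals which units of a reference network are active on a training point. With $\tilde O(kd/\epsilon)$ queries, one finds a network whose squared loss is at most $1+\epsilon$ times that of the reference, plus $\xi$.*

## 4 Hardness Results

### 4.1 Hardness of Mixed Regression with Queries

Let 2-MLR be the clustering problem with $k=2$, $\Theta=[0,1]^d$, integer data $(a,y)$ and loss $(y-\langle a,w\rangle)^2$. When $n$ and the entries are polynomial in $d$, Corollary 7 with $\xi=1/2$ uses $(d/\epsilon)\,\mathrm{polylog}(d/\epsilon)$ queries. We show that this is nearly optimal at every polynomial relation between $d$ and $1/\epsilon$.

**Theorem 9.** *Fix $\alpha>0$ and $c\in(0,1)$, and let $\epsilon=d^{-\alpha}$. Suppose a randomized polynomial-time algorithm for 2-MLR makes at most $(d/\epsilon)^{1-c}$ cluster-assignment queries. Suppose that, whenever the expert's clustering is optimal, it returns a clustering of cost at most $(1+\epsilon)\mathrm{OPT}+1$ with probability at least $2/3$. Then $\mathrm{NP}\subseteq\mathrm{P/poly}$. This holds even if $n$ and all entries are bounded by $d^{O(1)}$.*

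Two cluster-assignment queries answer a same-cluster query, so the theorem covers both query types. Taking $\alpha$ large also rules out exact optimization with $\mathrm{poly}(d,\log n)$ queries.

#### 4.1.1 Overview of the proof

The lower bound of [AKB16] tries all possible answers of the expert, which takes polynomial time only for logarithmically many queries. We instead hide a few solvable instances of an NP-complete problem among many unsolvable ones. A good clustering must solve many of the hidden instances, while the expert's answers on all the others are constant. A successful algorithm must therefore solve hidden instances unaided, or guess where they are. Either ability yields small circuits for NP.

#### 4.1.2 Reduction design

A *system* is a matrix $S\in\{0,1\}^{m\times m}$. It is *solvable* if $Su=\mathbf 1$ for some $u\in\{0,1\}^m$. Solvability is NP-complete: take the incidence matrix of an instance of Exact Cover by 3-Sets [GJ79], and pad it with repeated rows or zero columns. We associate with $S$ the following $M=3m+1$ affine *forms* in $u$:
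$$0,\qquad u_i,\qquad u_i-1,\qquad(Su)_i-1\qquad(i=1,\dots,m).$$

The regression instance has $B$ *blocks* with $t$ *slots* each. Every slot holds a system. A model $w$ has one global coordinate $w_0$, and separate coordinates $(v,u)\in[0,1]\times[0,1]^m$ for each block. Thus $d=1+B(m+1)$.

For each block, each slot $r\in\{1,\dots,t\}$ and each form $E$ of that slot's system, define
$$\rho(w)=4m\big(3m(tv-r)+E(u)\big).$$
Let $\hat\rho$ be the linear function obtained by multiplying the constant term of $\rho$ by $w_0$. Add a data point with response 1 and prediction $w_0-\hat\rho(w)$. Its loss is 1 at $w=0$, and it is $\rho(w)^2$ whenever $w_0=1$.

Finally, add two *anchor* points, with losses
$$\Big(1+P\sum_iw_i\Big)^2\qquad\text{and}\qquad\big(1+P(1-w_0)\big)^2,$$
where the sum runs over all $d$ coordinates. There are $n=BtM+2$ points in all. Choose the integer $P$ larger than $2\sqrt n$ and larger than the sum of the $\ell_1$-Lipschitz constants of the non-anchor losses on $\Theta$. A fixed polynomial in $n$ suffices, whatever the systems are.

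**Lemma 10.** *Suppose every block holds exactly one solvable system, and fix a solution of each.*

1. *Let cluster 2 consist of the second anchor and those points of the solvable slots whose forms vanish at the fixed solutions. Let cluster 1 contain all other points. This clustering is optimal, and $\mathrm{OPT}=n-B(2m+1)$.*
2. *From any two models with total loss at most $\mathrm{OPT}+B/2$, one can compute in polynomial time solutions to the solvable systems of at least $B/2$ blocks.*

The proof is in Appendix C.

### 4.2 From Few Queries to Small Circuits

*Proof of Theorem 9.* Fix an integer $\gamma\ge\max\{2/\alpha,3/c\}$. For large $m$, set $B=m^\gamma$ and $t=\lfloor1/(8\epsilon M)\rfloor$. Then $1/\epsilon\ge m^2$, so $Bt=\Omega(d/(\epsilon m^2))$. The number of queries is at most
$$(d/\epsilon)^{1-c}\le\frac{d}{\epsilon m^3}\le\frac{Bt}{400}.$$
Also $\epsilon n\le B/4$. After running the algorithm, we fit models to its two clusters by convex programming, within total additive error 1. In a successful run, their loss is at most $\mathrm{OPT}+B/4+2\le\mathrm{OPT}+B/2$. We then decode solutions using Lemma 10.

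*The test.* A *context* specifies a special block, a special slot in that block, systems for all other slots, and the algorithm's random bits. Each non-special block holds exactly one solvable system, which is supplied with its lexicographically first solution. All other specified systems are unsolvable.

A context defines a polynomial-time test on systems $S$. Place $S$ in the special slot and run the algorithm within its time bound. Answer "cluster 1" throughout the special block, and answer as in Lemma 10 elsewhere. Accept if either of the following happens:

- one of the first $\lfloor t/20\rfloor$ queries into the special block falls in the special slot;
- decoding the output yields a solution of $S$.

Let $\mathcal Y$ be any distribution on solvable systems and $\mathcal N$ any distribution on unsolvable ones. Draw a context as follows. Mark one uniformly random slot in every block. Choose the special block uniformly, and let its marked slot be the special slot. Fill the other marked slots from $\mathcal Y$ and all unmarked slots from $\mathcal N$. Choose the random bits uniformly. All these choices are independent.

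*Unsolvable input.* Suppose $S\sim\mathcal N$. The systems of the special block are independent and identically distributed, and the answers there are constant. So the position of the special slot within the block is independent of the run. Since $S$ has no solution, the test accepts with probability at most $1/20$.

*Solvable input.* Suppose $S\sim\mathcal Y$. Consider the *true run*, which uses the same instance and random bits but receives the answers of Lemma 10 in every block. The choice of special block is independent of the true run. So the true run solves $S$ with probability at least $\frac23\cdot\frac12$. By Markov's inequality, it makes more than $t/20$ queries into the special block with probability at most $1/20$.

With probability at least $\frac13-\frac1{20}>\frac14$, therefore, the true run solves $S$ and stays within this budget. The two runs receive identical answers until the special slot is first queried. If it is ever queried, the test accepts by the first rule. If it is not, the runs coincide, and the test accepts by the second rule.

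*Minimax.* Consider the finite zero-sum game in which one player picks a context, and the other picks a solvable $S$ and an unsolvable $S'$. The payoff is $\mathbf 1[S\text{ accepted}]-\mathbf 1[S'\text{ accepted}]$. Its expectation depends on the second player's mixed strategy only through the marginals $\mathcal Y$ and $\mathcal N$. So the value of the game is at least $\frac14-\frac1{20}=\frac15$.

By the minimax theorem, there is one distribution on contexts under which every solvable system is accepted with probability at least $1/5$ higher than every unsolvable one. There are $2^{m^2}$ systems. By Hoeffding's inequality and a union bound, some list of $O(m^2)$ contexts approximates all their acceptance probabilities within $1/20$. Hard-wiring this list and a threshold gives a polynomial-size circuit for solvability. ∎

## 5 Conclusions and Future Directions

For every convex clustering model, about $D/\epsilon$ expert labels make it possible to match the expert's cost within $1+\epsilon$, up to a small additive error, in polynomial time. In general, essentially that many are needed. The trade-off between queries and computation found in [AKB16] therefore does not depend on margins or on metric structure.

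Three questions remain. Our bounds match for cluster-assignment queries, but for same-cluster queries and large $k$ they differ by a factor of $k$. The algorithm relies on log-concave sampling, so its running time is a polynomial of high degree, and a practical version would be valuable. Finally, our guarantee is relative to the expert's own cost, which a few gross labeling errors can inflate. It would be interesting to know when such errors can be corrected.

## A Simulating Cluster-Assignment Queries

We use the simulation of [AKB16] with one change, because Theorem 5 needs the cluster indices to be fixed independently of the run.

Keep one representative of every cluster seen so far, and compare each queried point with all representatives. If none matches, make the point a new representative and give its cluster a *uniformly random unused* index. The answers then have the same law as those of an expert who permuted the indices uniformly at random before the run began. Theorems 5 and 6 hold for each such permutation, and permuting indices does not change $\mathrm{cost}(\mathcal C^*)$.

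## B Proof of Corollary 8

**Mixed regression.** Take $\Theta$ to be the ball or box of allowed coefficient vectors. A convex function of the prediction $\langle a,\theta\rangle$ is convex in $\theta$, so Corollary 7 applies with $p=d$.

**Kullback–Leibler clustering.** Let $\zeta=\xi/(2n)$ and $\Theta=[\ln(\zeta/d),0]^d$. Let $\nu_\theta$ be the distribution proportional to $(e^{\theta_i})_i$. The loss
$$\mathrm{KL}(x\,\|\,\nu_\theta)=\sum_ix_i\ln x_i-\langle x,\theta\rangle+\ln\sum_ie^{\theta_i}$$
is convex and lies in $[0,\ln(d^2/\zeta)]$.

For any distribution $\nu$, the mixture $(1-\zeta)\nu+\zeta\mathbf 1/d$ equals $\nu_\theta$ for some $\theta\in\Theta$. Replacing $\nu$ by this mixture raises each loss by at most $-\ln(1-\zeta)\le\xi/n$. So restricting the centers to $\Theta$ adds at most $\xi$ to the cost. Apply Corollary 7 and rescale $\xi$.

**Projective clustering.** Divide the points by $R_0$. Let $\Theta$ consist of the triples $(Y,v,s)$ with
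$$0\preceq Y\preceq I,\qquad\mathrm{tr}\,Y=d-j,\qquad\begin{pmatrix}Y&v\\v^\top&s\end{pmatrix}\succeq0,\qquad s\le2 .$$
Within its affine hull, this is a convex body of dimension $O(d^2)$. It has $\Gamma=\mathrm{poly}(d)$ about the point $((1-j/d)I,0,1)$. The loss $\ell_x=x^\top Yx+2\langle v,x\rangle+s$ is linear on $\Theta$ and lies in $[0,6]$.

For a cluster $C$ with mean $\bar x$ and scatter matrix $\Sigma=\sum_{x\in C}(x-\bar x)(x-\bar x)^\top$, we have
$$\sum_{x\in C}\ell_x=\mathrm{tr}(Y\Sigma)+|C|\,\ell_{\bar x}\ge\mathrm{tr}(Y\Sigma).$$
By Ky Fan's principle, this is at least the sum $\sigma$ of the $d-j$ smallest eigenvalues of $\Sigma$. Equality holds when $Y$ projects onto the corresponding eigenvectors, $v=-Y\bar x$ and $s=\bar x^\top Y\bar x$. Since $\sigma$ is the cost of the best affine $j$-subspace for $C$, the convex model gives every clustering its projective cost.

*Reducing the dimension.* We use the following result of [CEM+15]. Let $\tilde X$ be the best rank-$\lceil r/\epsilon\rceil$ approximation of an $n\times d$ matrix $X$. Then every orthogonal projection $\Pi$ of rank at most $r$ satisfies
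$$\|X-\Pi X\|_F^2\le\|\tilde X-\Pi\tilde X\|_F^2+\|X-\tilde X\|_F^2\le(1+\epsilon)\|X-\Pi X\|_F^2 .$$
Let the rows of $X$ be the data. The cost of a clustering is the minimum of $\|X-\Pi X\|_F^2$ over block-diagonal projections with one block per cluster, where each block has rank at most $j+1$ and fixes the all-ones vector. This family of projections does not depend on $X$.

With $r=k(j+1)$, we may therefore cluster the rows of $\tilde X$ instead. They lie in a space of dimension $\min\{d,\lceil r/\epsilon\rceil\}$. The resulting clustering has cost at most $(1+\epsilon)^2\,\mathrm{cost}(\mathcal C^*)+\xi$ on $X$.

*Removing the additive error.* For the original integer points, $|C|\Sigma$ is an integer positive semidefinite matrix of trace at most $(nR_0)^2$. If $\sigma>0$, the $(j+1)$-st elementary symmetric polynomial of its eigenvalues is positive. It is also an integer, being a sum of principal minors. Each of its terms contains an eigenvalue outside the largest $j$. Hence $1\le|C|\sigma\,(nR_0)^{2j}$.

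After scaling, every nonzero cost is thus at least $(nR_0)^{-2j-2}$. Take $\xi=\epsilon(nR_0)^{-2j-2}$. If $\mathrm{cost}(\mathcal C^*)=0$, the output has cost zero. Otherwise $\xi\le\epsilon\,\mathrm{cost}(\mathcal C^*)$. Now $L=O(j\log(nR_0/\epsilon))$, and Theorem 6 gives the stated bound after rescaling $\epsilon$.

**ReLU networks.** Let $I^+$ and $I^-$ be the units with positive and negative output sign. The network computes
$$\mathrm{net}_\theta(a)=\sum_{i\in I^+}\langle\theta^i,a\rangle_+-\sum_{i\in I^-}\langle\theta^i,a\rangle_+ .$$
For $x=(a,y)$, put $g_x(\theta)=(\mathrm{net}_\theta(a)-y)^2$. Let $s\in\{0,1\}^k$ be the activation pattern of the reference network on $a$, and define
$$\overline p(\theta)=\sum_{I^+}\langle\theta^i,a\rangle_+-\sum_{I^-}s_i\langle\theta^i,a\rangle,\qquad\underline p(\theta)=\sum_{I^+}s_i\langle\theta^i,a\rangle-\sum_{I^-}\langle\theta^i,a\rangle_+ .$$
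Then $\overline p$ is convex, $\underline p$ is concave, and $\underline p(\theta)\le\mathrm{net}_\theta(a)\le\overline p(\theta)$. Equality holds at the reference network. So $f_x=\max\{\overline p-y,\ y-\underline p\}^2$ is a convex majorant of $g_x$ that agrees with it at the reference. Apply Theorem 6 with $D=kd$. ∎

## C Proof of Lemma 10

Give cluster 1 the model $0$. Give cluster 2 the model with $w_0=1$ and, in each block, $v=r/t$ for the solvable slot $r$ and $u$ equal to the fixed solution. Exactly $2m+1$ forms vanish at a solution. The corresponding points have loss 0, and every other point has loss 1 in its assigned cluster. So the clustering costs at most $n-B(2m+1)$.

Conversely, take any two models with total loss at most $n$, each point using its better model. The model serving the first anchor has $\sum_iw_i\le\sqrt n/P<1/2$. The model serving the second has $w_0>1/2$. So they are different models.

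Replace the first by $0$, and set $w_0=1$ in the second. If this moves the models by a total $\ell_1$-distance $\delta$, the anchor losses fall by at least $2P\delta$. The other losses rise by at most $P\delta$ in total. So the total loss does not increase.

Let $w$ be the new second model. Call a non-anchor point *hit* if $|\rho(w)|<1$. The total loss is now
$$2+\sum\min\{1,\rho(w)^2\}\ \ge\ n-(\text{number of hit points}).$$

Fix a block. Every form satisfies $|E(u)|\le m$. A hit point in slot $r$ therefore has
$$|tv-r|<\frac{m+1/(4m)}{3m}<\frac12 .$$
So all hit points of the block lie in one slot. The values of any two hit forms in that slot differ by less than $1/(2m)$. In particular, $u_i$ and $u_i-1$ are not both hit, and the block has at most $2m+1$ hit points.

Suppose it has exactly $2m+1$. Then the form $0$ is hit, every row form is hit, and one of $u_i$ and $u_i-1$ is hit for each $i$. All these forms have absolute value below $1/(2m)$. Round $u$ to the nearest $\hat u\in\{0,1\}^m$. For every row $i$,
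$$|(S\hat u)_i-1|<\frac1{2m}+\frac m{2m}\le1 .$$
The left side is an integer, so $S\hat u=\mathbf 1$.

Thus the total loss is at least $n-B(2m+1)$ plus the number of blocks in which rounding fails to give a solution. Both parts of the lemma follow. ∎

## D Facts about Log-Concave Distributions

A distribution is *isotropic* if it has mean zero and identity covariance.

**Fact 11** ([LV07, Section 5]). *Let $\theta$ be isotropic and log-concave, and let $Y=\langle u,\theta\rangle$ with $|u|=1$. Then $Y$ has density at most 1, $\Pr[Y\ge0]\ge1/e$, and $\Pr[|Y|\ge r]\le e^{1-r}$. Consequently, $\mathbb Ee^{sY}\le e^{6s^2}$ for $|s|\le1/2$.*

For the last statement, the tail bound gives $\mathbb E|Y|^i\le e\cdot i!$. Hence $\mathbb Ee^{sY}\le1+e\sum_{i\ge2}|s|^i\le1+2es^2$.

**Fact 12** ([Kla23, Theorem 1.2]). *There is $\psi=O(\sqrt{\ln(D+1)})$ with the following property. For every isotropic log-concave $\pi$ on $\mathbb R^D$ and every closed set $W$ with $\pi(W)\ge1/2$,*
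$$\pi\{\theta:\mathrm{dist}(\theta,W)>r\}\le e^{-r/\psi}.$$

Klartag states the theorem as the isoperimetric inequality $\pi^+(\partial W)\ge\psi^{-1}\min\{\pi(W),1-\pi(W)\}$. The form above follows by integrating it over the neighborhoods of $W$.

**Fact 13** ([LV06, LV07], with a starting point from the ellipsoid method [GLS88]). *Let $K$ be given as in Section 2.3. Let $H:K\to\mathbb R$ be a convex function that can be evaluated and satisfies $\max_KH-\min_KH\le\omega$. Then one can sample within total variation distance $\delta$ of the density proportional to $e^{-H}$ on $K$, in time polynomial in $D$, $\log\Gamma$, $\log(2+\omega)$ and $1/\delta$.*
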